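# When do large algorithm portfolios overfit? Minimax rates for selection with convex performance models

Claude

*Autonomous unpublished manuscript*

## Abstract

An algorithm selector is usually built by fitting a performance model for each algorithm in a portfolio. Known worst-case bounds require the training set to grow linearly with the portfolio. We ask whether this is still necessary when the model class describes the algorithms' expected performance, and we answer the question for every convex class. We introduce the *diversity dimension* of a class and prove that it determines the minimax regret of selection. The characterization is tight up to one logarithmic factor in the sample size for every portfolio size, and up to universal constants for large portfolios. It implies a dichotomy: the number of training instances needed for $\kappa$ algorithms is either logarithmic in $\kappa$ or at least linear in $\kappa$. Linear, Lipschitz and monotone models are in the first case, and regression forests are in the second. One learner attains the upper bound against all portfolios simultaneously, even over an infinite parameter space. By contrast, the standard rule of fitting by least squares and running the predicted winner can have constant regret when the optimal regret vanishes.

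## 1 Introduction

Different problem instances call for different algorithms. Portfolio-based solvers exploit this by keeping many parameter settings and using an instance's features to decide which one to run. The decision is commonly made with *performance models*, which predict each setting's performance from the features. Examples include linear models [Xu et al., 2008] and regression forests [Hutter et al., 2014]. The designer must then decide how large a portfolio the training set can support.

Balcan, Sandholm, and Vitercik [2021] gave the first analysis of this question. They proved that with $N$ training instances and $\kappa$ parameter settings, the generalization error can be of order $\sqrt{\kappa/N}$ even for very simple selectors. In their experiments with regression forests, test performance eventually declined as the portfolio grew. They asked how a portfolio's diversity affects its generalization.

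Their analysis treats performance models only as a way of partitioning the instances, and it assumes nothing about their accuracy. We study the case that motivates using such models: each algorithm's expected performance, given the features, lies in or near a known class $\mathcal H$. All algorithms are run on the same training instances, so fitting $\kappa$ models accurately takes little more data than fitting one. The difficulty is that the selector may consult each model precisely on the small region where it errs. The usual reduction to regression adds up the models' squared errors, and so it again pays a factor $\sqrt\kappa$.

We determine the true cost for every convex class $\mathcal H$. We define a quantity $\mathrm{div}_\kappa(\gamma)$, the *diversity dimension*. Informally, it is the number of feature vectors at which the best of $\kappa$ models can be independently raised by $\gamma$ while leaving almost no other trace. Let
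$$\Phi_\kappa(r)=\sup_{\gamma>0}\ \min\Big\{\gamma,\ r\sqrt{\mathrm{div}_\kappa(\gamma)}\Big\}. \tag{1}$$
We prove that the minimax regret of selecting among $\kappa\ge2$ algorithms lies between
$$\Omega\Big(\Phi_\kappa\big(\sqrt{1/N}\big)\Big)\qquad\text{and}\qquad O\Big(\Phi_\kappa\big(\sqrt{\log(\kappa N)/N}\big)\Big).$$
When $\kappa\ge N^2$, the upper bound is exact up to a universal constant. Neither bound contains any other measure of the complexity of $\mathcal H$. Computing the dimension gives the following rates, each capped at a constant.

| Performance models | Minimax regret | Portfolio size |
|---|---|---|
| Linear, $m$ features in the simplex | $\Theta\big(\sqrt{m\log\kappa/N}\big)$ | $\kappa\ge N^2$ |
| Lipschitz on $[0,1]^m$ | $\Theta\big((\log\kappa/N)^{1/(m+2)}\big)$ | $\kappa\ge N^2$ |
| Monotone, one feature | $\Theta\big((\log\kappa/N)^{1/3}\big)$ | $\kappa\ge N^2$ |
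| Forests of trees with $\ell\ge3$ leaves, one feature | $\tilde\Theta\big((\kappa\ell/N)^{1/3}\big)$ | $\kappa\ge2$ |

For forests, then, a linear dependence on $\kappa$ is unavoidable even when the model is correct. The other three classes support exponentially large portfolios.

Our learner does not need to be told a portfolio size. It competes with every portfolio at the rate for that portfolio's size, and additional candidate algorithms enter its guarantee only through a logarithm. A new learner is needed for this: with monotone models and $\kappa=N^2$, the standard least-squares selector has constant regret.

**Additional related research.** Gupta and Roughgarden [2017] bound the prediction error of performance models. Balcan et al. [2021] give general guarantees for learning a single configuration and call for a corresponding theory of portfolios. For two labels, Yang [1999] relates minimax rates in nonparametric classification to those of regression. Hanneke et al. [2026] characterize learning with several correct labels, where performance is binary.

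Convexity has long been used to match upper and lower bounds for estimating one linear functional [Donoho and Liu, 1991; Juditsky and Nemirovski, 2009]. A recent preprint [DEM, 2027] characterizes offline bandit problems with $K$ actions through a variational modulus, within a factor $O(\log\log K)$ on compact convex classes. Our characterization uses a shattering dimension, covers unknown feature distributions, and isolates the dependence on portfolio size.

The diversity dimension is related to the fat-shattering dimension [Alon et al., 1997], the star number [Hanneke and Yang, 2015; Foster et al., 2021], and the eluder dimension [Russo and Van Roy, 2013]. Those quantities are the same for $\mathcal H$ and $1-\mathcal H$. We show that the sample complexity of selection for these two classes can differ exponentially.

Our learner uses defensive forecasting [Vovk et al., 2005] and the symmetry between training and test instances [Haussler et al., 1994]. It is inspired by the idea of paying only for information about the best action [Russo and Van Roy, 2016; Lattimore and György, 2021]. Our lower bounds use the classical methods of Assouad and Fano.

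## 2 Problem formulation and road map

**Notation.** Instances $z\in\mathcal Z$ are drawn from an unknown distribution $\mathcal D$ and have features $\phi(z)\in\mathcal X$. Parameter settings $\rho$ range over an arbitrary set, and $u_\rho(z)\in[0,1]$ is the performance of $\rho$ on $z$. Larger values are better. We write
$$\mu_\rho(x)=\mathbb E[u_\rho(z)\mid\phi(z)=x].$$
Performances of different settings may be arbitrarily correlated. We make the usual measurability assumptions. Unless we say otherwise, asymptotic notation hides universal constants.

**Problem formulation.** Fix a convex class $\mathcal H$ of functions $\mathcal X\to[1/4,3/4]$. This range leaves room for noise in the lower bounds. To exclude degenerate classes, we assume that some two members differ by at least $1/4$ at some point.

We call $\mathcal D$ *$\eta$-modeled* if for every $\rho$ there is an $h_\rho\in\mathcal H$ with $\|\mu_\rho-h_\rho\|_\infty\le\eta$. Convexity is natural here, because randomizing between two algorithms averages their functions $\mu_\rho$.

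A *selector* is a possibly randomized map $f$ from features to parameter settings. Its performance is $\mathrm{perf}(f)=\mathbb E[u_{f(\phi(z))}(z)]$. A *portfolio* $\mathcal P$ is a finite set of settings. The best selector into $\mathcal P$ has performance
$$\mathrm{OPT}(\mathcal P)=\mathbb E\Big[\max_{\rho\in\mathcal P}\mu_\rho(\phi(z))\Big].$$
A learner receives $\mathcal S\sim\mathcal D^N$, may evaluate any setting on $\mathcal S$, and returns a selector $\hat f$.

For lower bounds we use the generic family of $\kappa$ algorithms. Its instances are pairs $(x,y)\in\mathcal X\times[0,1]^\kappa$, with $\phi(x,y)=x$ and $u_a(x,y)=y_a$. The *minimax regret* is
$$\mathrm{Reg}_\kappa(N)=\inf_{\text{learners}}\ \sup_{0\text{-modeled }\mathcal D}\ \Big(\mathrm{OPT}([\kappa])-\mathbb E\,\mathrm{perf}(\hat f)\Big).$$

**Road map.** Section 3 defines the dimension and states the characterization. Section 4 computes the dimension for several classes. Section 5 describes the learner. Full proofs that are not in the main text are in the appendices.

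## 3 Sample complexity bounds

Picture a table whose rows are models and whose columns are feature vectors. We ask whether the top entries of the columns can be raised independently while the rest of the table stays nearly fixed.

**Definition 3.1 (Diversity dimension).** A sequence $x_1,\dots,x_s\in\mathcal X$ is *contested by $k$ rows at scale $\Delta>0$* if there exist

1. a matrix $B\in\mathbb R^{k\times s}$ and, for each column $j$, a *leader* $a_j\in\arg\max_aB_{aj}$, and
2. models $h^\sigma_1,\dots,h^\sigma_k\in\mathcal H$ for each $\sigma\in\{0,1\}^s$,

such that the errors defined by
$$h^\sigma_a(x_j)=B_{aj}+\Delta\,\sigma_j\mathbf 1_{\{a=a_j\}}+e^\sigma_{aj}$$
satisfy, for uniformly random $\sigma$,
$$\mathbb E_\sigma\sum_{a=1}^k(e^\sigma_{aj})^2<(\Delta/100)^2\qquad\text{for every }j. \tag{2}$$
The *diversity dimension* $\mathrm{div}_\kappa(\gamma)$ is the supremum of the lengths of sequences contested by at most $\kappa$ rows at some scale $\Delta\ge\gamma$. We allow $\kappa=\infty$.

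The rate function $\Phi_\kappa(r)$ in Equation (1) is thus the supremum of $\min\{\Delta,r\sqrt s\}$ over contested sequences. By nondegeneracy and by its definition,
$$\Phi_\kappa(r)\ge\min\{1/4,r\},\qquad \Phi_\kappa(r')\le(1+r'/r)\,\Phi_\kappa(r). \tag{3}$$

The next lemma collects the basic properties of contested sequences. Part (d) explains the word "diversity": every contested point has its own specialist. The proof is in Appendix A.

**Lemma 3.2.** *Let $x_1,\dots,x_s$ be contested at scale $\Delta$. Set $\bar h_a=\mathbb E_\sigma h_a^\sigma$ and $d_j=\mathbb E_\sigma[(2\sigma_j-1)h^\sigma_{a_j}]$. Then $\Delta<1$, and the following hold.*

*(a) Every subsequence is contested at scale $\Delta$ by the rows that lead its columns.*

*(b) $\bar h_{a_j}(x_j)\ge\bar h_a(x_j)$ for all $a$ and $j$.*

*(c) $d_j(x_i)=\frac\Delta2\mathbf 1_{\{i=j\}}+G_{ji}$, where $\sum_jG_{ji}^2\le(\Delta/100)^2$ for every $i$.*

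*(d) The functions $\psi_j=\bar h_{a_j}+d_j$ belong to $\mathcal H$, and $\psi_j(x_j)\ge\psi_i(x_j)+0.48\Delta$ for $i\ne j$. In particular, the points are distinct.*

Part (a) implies
$$\min\{\kappa,\mathrm{div}_\infty(\gamma)\}\le\mathrm{div}_\kappa(\gamma)\le\kappa\,\mathrm{div}_1(\gamma). \tag{4}$$

To cover infinite parameter spaces, let $\Lambda$ be the maximum, over $z_1,\dots,z_N$, of the number of distinct vectors $(\lfloor Nu_\rho(z_i)\rfloor)_{i\le N}$ as $\rho$ varies. Three cases are typical:

- If there are $\kappa$ parameter settings, then $\Lambda\le\kappa$.
- If $\rho\in\mathbb R$ and each function $\rho\mapsto u_\rho(z)$ is piecewise constant with at most $t$ pieces, then $\Lambda\le Nt$.
- If the class $\{u_\rho\}$ has pseudo-dimension $d$, then $\Lambda\le(N^2+1)^d$ by Sauer's lemma.

**Theorem 3.3.** *Given $\mathcal H$, $\eta\ge0$ and $N\ge2$, there is a learner such that for every $\eta$-modeled distribution and every portfolio $\mathcal P$,*
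$$\mathbb E\,\mathrm{perf}(\hat f)\ \ge\ \mathrm{OPT}(\mathcal P)-O\big(\Phi_{|\mathcal P|}(r)\big),\qquad\text{where } r=\eta+\sqrt{\frac{\ln(\Lambda N)}N}.$$

We describe the learner in Section 5 and prove the theorem in Appendix B. The next theorem shows that the bound is nearly optimal for each individual class.

**Theorem 3.4.** *For every $\kappa\ge2$ and $N\ge1$,*
$$\mathrm{Reg}_\kappa(N)=\Omega\big(\Phi_\kappa(1/\sqrt N)\big).$$
*If $N\ge4$ and $\kappa\ge N^2$, then*
$$\mathrm{Reg}_\kappa(N)=\Theta\Big(\Phi_\kappa\big(\sqrt{\ln\kappa/N}\big)\Big)=\Theta\Big(\Phi_\infty\big(\sqrt{\ln\kappa/N}\big)\Big).$$

*Proof sketch.* For the first bound, we take two copies of a contested table and drive them with complementary bit strings. Selecting well then requires learning the bits. Convexity lets us shrink the table toward its mean until the sample reveals only a small fraction of them. For the second bound, we hide each column's specialist among $\lfloor\sqrt\kappa\rfloor$ nearly identical algorithms. The full proof is in Appendix A. ∎

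Any $t$ algorithms can be arranged along the real line as a family with $t$ pieces. So for $t\ge N^2$, the worst-case regret against *all* portfolios in the piecewise-constant setting of Balcan, Sandholm, and Vitercik [2021] is $\Theta(\Phi_\infty(\sqrt{\ln t/N}))$ on $0$-modeled distributions.

**Corollary 3.5 (Dichotomy).** *Let $N_\kappa(\epsilon)$ be the least $N$ with $\mathrm{Reg}_\kappa(N)\le\epsilon$. With constants that may depend on $\mathcal H$ and $\epsilon$, exactly one of the following holds.*

1. *$\mathrm{div}_\infty(\gamma)$ is finite for all $\gamma>0$, and $N_\kappa(\epsilon)=O(\log\kappa)$ for every $\epsilon>0$.*
2. *$\mathrm{div}_\infty(\gamma)$ is infinite for some $\gamma>0$, and $N_\kappa(\epsilon)=\Omega(\kappa)$ for every sufficiently small $\epsilon$.*

*Proof.* In the first case, apply Theorem 3.3 and the bound $\Phi_\kappa(r)\le\max\{\gamma,r\sqrt{\mathrm{div}_\infty(\gamma)}\}$, with $\gamma$ a small multiple of $\epsilon$. In the second, Equation (4) and Theorem 3.4 give $\mathrm{Reg}_\kappa(N)=\Omega(\min\{\gamma,\sqrt{\kappa/N}\})$. ∎

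## 4 Application of theory to performance models

All classes in this section are restricted to the range $[1/4,3/4]$. We take $\gamma\le1/2$ and $r\le1$.

### 4.1 Linear models

**Lemma 4.1.** *If $\mathcal H$ lies in an $m$-dimensional linear space, then $\mathrm{div}_\infty(\gamma)\le2m$.*

*Proof.* The matrix $\frac\Delta2I+G$ of Lemma 3.2(c) has rank at most $m$. On its kernel, $G$ acts as multiplication by $-\Delta/2$. Hence $(s-m)\Delta^2/4\le\|G\|_F^2\le s\Delta^2/10^4$, which gives $s\le2m$. ∎

For linear functions on the simplex in $\mathbb R^m$, the $m$ vertices are contested by one row at scale $1/2$. In that case $\Phi_\kappa(r)=\Theta(\min\{1,r\sqrt m\})$.

**Corollary 4.2.** *Suppose performance is piecewise constant in $\rho\in\mathbb R$ with at most $t$ pieces. With linear models, the regret against every portfolio is $O\big(\sqrt{m\ln(Nt)/N}+\eta\sqrt m\big)$.*

For comparison, the assumption-free generalization bound of Balcan, Sandholm, and Vitercik [2021] for linear selectors is $\tilde O(\sqrt{\kappa(m+\log t)/N})$.

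### 4.2 Regression forests

Let $\mathcal H$ be the convex hull of regression trees with at most $\ell\ge3$ leaves on one real feature.

**Lemma 4.3.** *We have $\mathrm{div}_\kappa(\gamma)=\Theta(\kappa\ell/\gamma)$, and so $\Phi_\kappa(r)=\Theta(\min\{1,(\kappa\ell r^2)^{1/3}\})$.*

*Proof.* On a finite set, one tree can equal $3/4$ at any $\lfloor(\ell-1)/2\rfloor$ or fewer points and $1/4$ at the rest. An average of $n$ trees can therefore raise any $n\lfloor(\ell-1)/2\rfloor$ or fewer points by $1/(2n)$. Give each of $\kappa$ rows its own group of that many points. Taking $B\equiv1/4$ and $n=\lfloor1/(2\gamma)\rfloor$ proves the lower bound.

Conversely, suppose one row contests $x_1<\dots<x_s$. The variable $\sigma_{j+1}-\sigma_j$ is symmetric, with mean absolute value $1/2$. Hence
$$\mathbb E_\sigma|h^\sigma(x_{j+1})-h^\sigma(x_j)|\ge\Delta/2-2\Delta/100.$$
Every forest has total variation at most $\ell/2$, so $s=O(\ell/\Delta)$. Now apply Equation (4). ∎

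The lower bound also holds with any number of features.

### 4.3 Lipschitz and monotone models

Clustering-based selectors [Kadioglu et al., 2010] rely on nearby instances behaving alike, which a Lipschitz condition formalizes. Monotone models describe performance that changes in one direction with a feature such as instance size.

**Lemma 4.4.** *Let $1\le\kappa\le\infty$. For functions on $[0,1]^m$ that are $1$-Lipschitz in the sup norm, $\Phi_\kappa(r)=\Theta(r^{2/(m+2)})$. For nondecreasing functions on $[0,1]$, $\Phi_\kappa(r)=\Theta(r^{2/3})$.*

*Proof.* In the Lipschitz case, Lemma 3.2(d) shows that $\psi_j-\psi_i$ changes by at least $0.96\Delta$ between $x_i$ and $x_j$. The points are therefore $0.48\Delta$-separated, so $s\le(4/\Delta)^m$. Conversely, one row contests a grid of spacing $\Delta\le1/2$ using the values $1/4+\Delta\sigma_j$. This grid has at least $\Delta^{-m}$ points.

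In the monotone case, sort the points. Then
$$\psi_{j+1}(x_{j+1})\ge\psi_j(x_{j+1})+0.48\Delta\ge\psi_j(x_j)+0.48\Delta,$$
so $s=O(1/\Delta)$. Conversely, one row contests $\lfloor1/(2\Delta)\rfloor$ points using the values $1/4+\Delta(j-1+\sigma_j)$. Substituting these bounds into Equation (1) proves both claims. ∎

More generally, $\mathrm{div}_\infty=\mathrm{div}_1$ for every convex class that is closed under pointwise maxima. To see this, replace the rows by the single row $\max_ah_a^\sigma$. Its error in column $j$ has magnitude at most $\max_a|e^\sigma_{aj}|$.

### 4.4 Rare strengths and rare weaknesses

On $\mathcal X=\mathbb N$, let
$$\mathcal H_+=\Big\{\tfrac14+p:\ p\ge0,\ \sum_xp(x)\le\tfrac12\Big\},\qquad\mathcal H_-=1-\mathcal H_+.$$
For $\mathcal H_+$, giving each row one point shows that $\mathrm{div}_\kappa(1/2)\ge\kappa$. For $\mathcal H_-$, Lemma 3.2(d) gives $\psi_1(x_j)\le3/4-0.48\Delta$ for all $j\ge2$, so $\mathrm{div}_\infty(\gamma)=O(1/\gamma)$.

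The two classes pose equivalent regression problems. Yet selection needs $\Omega(\kappa)$ instances for the first and $O(\log\kappa)$ for the second. No complexity measure that is invariant under $h\mapsto1-h$ can therefore replace the diversity dimension.

## 5 Learning procedure with guarantees

The standard selector fits each $\mu_\rho$ by least squares over $\mathcal H$ and runs a setting with the largest prediction. It does not attain our bounds.

**Proposition 5.1.** *Let $\mathcal H$ be the monotone class, $N\ge6$ and $\kappa\ge N^2$. There is a $0$-modeled problem with $\kappa$ algorithms on which the standard selector has expected regret at least $1/32$, however it breaks ties.*

The proof is in Appendix C. For $\kappa=N^2$, the optimal regret is $O((\log N/N)^{1/3})$.

Our learner aims for a different property than small prediction error. It produces models that can be corrected on any small set of points at a small cost in $L_2$. The following lemma shows that such models cannot badly underestimate the best available performance. Its proof, in Appendix B, is in the spirit of bounds on disagreement coefficients by star numbers [Hanneke and Yang, 2015; Foster et al., 2021].

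**Lemma 5.2.** *Let $\nu$ be a distribution on $\mathcal X$, and let $X_1,\dots,X_k$ be disjoint sets of total measure one. Let $g_1,\dots,g_k\in\mathcal H$, $v:\mathcal X\to[0,1]$ and $r>0$. Suppose that for every $a$ and every finite nonempty $S\subseteq X_a$, some $h_{a,S}\in\mathcal H$ satisfies*
$$|h_{a,S}-v|\le r\ \text{ on }S,\qquad\|h_{a,S}-g_a\|^2_{L_2(\nu)}\le r^2|S|.$$
*Then $\mathbb E_\nu[v-\max_ag_a]\le400\,(\Phi_k(r)+r)$.*

We now describe the learner. Set $T=\lfloor N/3\rfloor$, $\lambda=\eta+T^{-1/2}$ and $\beta=1/32$. We may assume that $\mathcal H$ is closed in the topology of pointwise convergence. Taking the closure does not change the dimension, because Equation (2) is strict and involves finitely many values.

**Step 1: Choose candidates.** On the first $T$ training instances, keep one parameter setting for each distinct vector $(\lfloor Nu_\rho(z_i)\rfloor)_{i\le T}$. Call the resulting set $A$, so that $|A|\le\Lambda$.

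**Step 2: Form a pool.** Given a test instance, shuffle it uniformly with $2T-1$ fresh training instances. Let $x_1,\dots,x_{2T}$ be the shuffled features. Let $i_*$ be the position of the test instance, and let $i_1,\dots,i_T$ be the positions of the first $T$ fresh instances.

Let $K\subset\mathbb R^{2T}$ be the restriction of $\mathcal H$ to the pool, which is compact and convex. Write $U_n=[2T]\setminus\{i_1,\dots,i_{n-1}\}$. Let $\langle\cdot,\cdot\rangle_n$, $\|\cdot\|_n$ and $\mathrm{dist}_n$ refer to $L_2$ of the uniform distribution on $U_n$.

**Step 3: List claims.** A *claim* $c=(a,S,b)$ consists of a candidate $a\in A$, a nonempty set $S\subseteq[2T]$, and $b\in[T]^S$. It asserts that the model of $a$ lies in the convex set
$$K_c=\{p\in K:\ (b_i-1)/T\le p(i)\le b_i/T\ \text{ for all }i\in S\}.$$
Discard claims for which $K_c$ is empty, and write $a_c$ for the candidate of claim $c$. Give each claim the weight
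$$W_c^1=\frac{(4T^2)^{-|S|}}{2|A|}.$$
One further weight, $W_0^1=1/2$, will test whether the selector performs as well as predicted.

**Step 4: Forecast and update.** In round $n=1,\dots,T$, let $g^n\in K^A$ minimize the convex function
$$\lambda W_0^n\cdot\frac1{|U_n|}\sum_{i\in U_n}\max_{a\in A}g_a(i)\ +\ \beta\sum_cW_c^n\,\mathrm{dist}_n(g_{a_c},K_c)^2. \tag{5}$$
Let $p_c^n\in K_c$ be nearest to $g^n_{a_c}$ in $\|\cdot\|_n$, and set $w_c^n=p_c^n-g^n_{a_c}$.

The squared distance has derivative $-2\langle w_c^n,\cdot\rangle_n$, and the subgradients of a maximum are the distributions on its maximizers. By first-order optimality, there are therefore distributions $(\pi^n_a(i))_{a\in A}$ for $i\in U_n$, supported on $\arg\max_ag^n_a(i)$, such that
$$\lambda W_0^n\sum_a\langle\pi_a^n,h_a-g_a^n\rangle_n\ \ge\ 2\beta\sum_cW_c^n\langle w_c^n,h_{a_c}-g^n_{a_c}\rangle_n\qquad\text{for all }h\in K^A. \tag{6}$$
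These choices use only $A$, the shuffled features, and the earlier rounds.

Now reveal $i=i_n$ and the performances $y_a$ of all candidates on that instance. Set
$$Z_0^n=\sum_a\pi_a^n(i)\big(g_a^n(i)-y_a\big),\qquad Z_c^n=\big(y_{a_c}-g^n_{a_c}(i)\big)^2-\big(y_{a_c}-p_c^n(i)\big)^2.$$
Update $W_0^{n+1}=W_0^n(1+\lambda Z_0^n)$ and $W_c^{n+1}=W_c^n(1+\beta Z_c^n)$.

**Step 5: Select.** Draw $n$ uniformly from $[T]$ and run candidate $a$ with probability $\pi_a^n(i_*)$.

The procedure uses only the features of the test instance, so it defines a selector.

*Proof sketch of Theorem 3.3.* Equation (6) keeps the total weight from growing quickly. Since $W_0$ stays small, the selector performs about as well as its forecasts predict. A true claim gains weight whenever the forecast is far from its set. The averaged forecasts must therefore be close to every true claim, which is the hypothesis of Lemma 5.2. The lemma shows that the forecasts predict nearly optimal performance. ∎

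Step 3 lists exponentially many claims. If we keep only those with $|S|=1$, each of the $T$ convex programs has at most $2|A|T^2$ distance terms. Appendix B shows that this smaller learner satisfies Theorem 3.3 with $\Phi_\infty$ in place of $\Phi_{|\mathcal P|}$. By Theorem 3.4, it is optimal up to a universal constant when $\kappa\ge N^2$.

## 6 Conclusions

For every convex class of performance models, the diversity dimension determines how much data algorithm selection requires. Beyond a logarithm, the size of the portfolio matters only through this dimension. This identifies exactly which convex classes allow large portfolios to be learned from small training sets.

The results rely on the model being approximately correct, so they are consistent with the assumption-free lower bound of Balcan, Sandholm, and Vitercik [2021]. Two questions remain open. One is to close the logarithmic gap for small portfolios. The other is to characterize nonconvex classes. Our upper bound applies to their convex hulls, but our lower bounds use convexity.

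## A Proofs from Section 3

### A.1 Proof of Lemma 3.2

(a) Average the models over the bits of the deleted columns. The averages belong to $\mathcal H$ by convexity. By Jensen's inequality, the left side of Equation (2) does not increase in any retained column. Then delete the rows that lead no retained column.

(b) By Equation (2), $|\mathbb E_\sigma e^\sigma_{aj}|\le\Delta/100$. The leader's mean at $x_j$ is thus at least $B_{a_jj}+0.49\Delta$. Every other row's mean is at most $B_{a_jj}+0.01\Delta$.

(c) The identity holds with $G_{ji}=\mathbb E_\sigma[(2\sigma_j-1)e^\sigma_{a_ji}]$. The functions $2\sigma_j-1$ are orthonormal, so Bessel's inequality gives
$$\sum_jG_{ji}^2\le\sum_a\sum_j\big(\mathbb E_\sigma[(2\sigma_j-1)e^\sigma_{ai}]\big)^2\le\sum_a\mathbb E_\sigma(e^\sigma_{ai})^2\le(\Delta/100)^2.$$

(d) We have $\psi_j=\mathbb E[h^\sigma_{a_j}\mid\sigma_j=1]\in\mathcal H$. By (b) and (c), for $i\ne j$,
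$$\psi_j(x_j)\ge\bar h_{a_j}(x_j)+0.49\Delta,\qquad\psi_i(x_j)\le\bar h_{a_j}(x_j)+0.01\Delta.$$

Finally, $d_j$ is half the difference of two members of $\mathcal H$. So $0.49\Delta\le d_j(x_j)\le1/4$, and $\Delta<1$. ∎

### A.2 Proof of Theorem 3.4

Both constructions draw a hidden vector $\omega=(\omega_1,\dots,\omega_s)$ with independent coordinates. The feature is uniform on $x_1,\dots,x_s$. Given the feature $x$, the performances are independent Bernoulli variables with means $\mu_a^\omega(x)$, where $\mu^\omega_a\in\mathcal H$.

For $q\in[1/4,3/4]$, we have $\mathrm{KL}(\mathrm{Ber}(p)\|\mathrm{Ber}(q))\le\frac{16}3(p-q)^2$. Mutual information is at most the average divergence to any fixed distribution. Hence, for any fixed reference models $\mu^0_a\in\mathcal H$,
$$\sum_jI(\omega_j;\mathcal S)\le I(\omega;\mathcal S)\le\frac{16N}{3s}\,\mathbb E_\omega\sum_{a,i}\big(\mu_a^\omega(x_i)-\mu^0_a(x_i)\big)^2. \tag{7}$$

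**The first bound.** Take a sequence contested by at most $\kappa$ rows at scale $\Delta$. Keep the $\lfloor\kappa/2\rfloor$ rows that lead the most columns, or all rows if there are fewer, together with the columns they lead. By Lemma 3.2(a), this leaves a contested sequence whose length $s$ is at least a third of the original length.

Set $\gamma=\frac15\min\{\Delta,\sqrt{s/N}\}$ and $\alpha=\gamma/\Delta$. Let $\omega=\sigma$ be uniform on $\{0,1\}^s$. For each row $a$, create two algorithms with means
$$(1-\alpha)\bar h_a+\alpha h_a^\sigma\qquad\text{and}\qquad(1-\alpha)\bar h_a+\alpha h_a^{\mathbf 1-\sigma}.$$
Fill the rest of the portfolio with copies of $\bar h_1$. Use the corresponding functions $\bar h_a$ as reference models.

By Equation (2) and the triangle inequality in $L_2$,
$$\mathbb E_\sigma\sum_a\big(h^\sigma_a(x_j)-\bar h_a(x_j)\big)^2\le(0.51\Delta)^2.$$
The right side of Equation (7) is therefore at most $3N\gamma^2\le0.12s$.

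By Pinsker's inequality, any guess of $\sigma_j$ is correct with probability at most $\frac12+\sqrt{I(\sigma_j;\mathcal S)/2}$. Averaged over $j$, this is at most $\frac12+\sqrt{0.06}<\frac34$.

Define the *winner* at $x_j$ to be the first copy of row $a_j$ if $\sigma_j=1$, and the second copy otherwise. Choosing the winner identifies $\sigma_j$. So the selector misses the winner with average probability at least $1/4$.

By Markov's inequality, with probability at least $0.98$, all errors in column $j$ have magnitude at most $\Delta/10$ under both $\sigma$ and $\mathbf 1-\sigma$. Every algorithm's mean has the form $(1-\alpha)\bar h_a+\alpha h'$. On this event, the winner has $h'(x_j)\ge B_{a_jj}+0.9\Delta$, and every other algorithm has $h'(x_j)\le B_{a_jj}+0.51\Delta$. With Lemma 3.2(b), this shows that the winner leads by at least $0.39\gamma$.

The expected regret is thus at least $(0.25-0.02)\cdot0.39\gamma$. Taking the supremum over contested sequences proves the first bound.

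**The second bound.** Let $r=\sqrt{\ln\kappa/N}$. Take a sequence of length $s$ contested at scale $\Delta$ by any number of rows. Since $\Delta<1\le r\sqrt N$, shortening the sequence to length at most $N$ does not change $\min\{\Delta,r\sqrt s\}$. We may therefore assume $s\le N$. By Lemma 3.2(a), this also shows that $\Phi_\kappa(r)=\Phi_\infty(r)$.

Let $L=\lfloor\sqrt\kappa\rfloor\ge4$, so that $sL\le\kappa$ and $\ln L\ge\frac13\ln\kappa$. Set $\gamma=\frac13\min\{\Delta,\sqrt{s\ln L/N}\}$ and $\alpha=\gamma/\Delta$. Let $\omega$ be uniform on $[L]^s$. For $j\in[s]$ and $l\in[L]$, algorithm $(j,l)$ has mean
$$\bar h_{a_j}+\alpha\,\mathbf 1_{\{l=\omega_j\}}\,d_j.$$
This belongs to $\mathcal H$ by Lemma 3.2(d) and convexity. Pad the portfolio with copies of $\bar h_1$, and again use the functions $\bar h_a$ as references.

By Lemma 3.2(b) and (c), algorithm $(j,\omega_j)$ leads all others at $x_j$ by at least $0.48\gamma$. By Lemma 3.2(c), the right side of Equation (7) is at most
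$$\tfrac{16}3N(0.51\gamma)^2\le\tfrac16s\ln L.$$
Fano's inequality bounds the probability of identifying $\omega_j$ by $(I(\omega_j;\mathcal S)+\ln2)/\ln L$. The average over $j$ is at most $\frac16+\frac12=\frac23$.

The expected regret is therefore at least $0.16\gamma=\Omega(\min\{\Delta,r\sqrt s\})$. Taking the supremum gives the lower bound. The matching upper bound is Theorem 3.3 with $\Lambda\le\kappa$, together with Equation (3). ∎

## B Proof of Theorem 3.3

### B.1 Proof of Lemma 5.2

Write $g^*=\max_ag_a$ and $\Phi=\Phi_k(r)$, and set $h_{a,\emptyset}=g_a$. Fix $\Delta>\Phi$ and let $D=\mathrm{div}_k(\Delta)$. By Equation (1), $r\sqrt D\le\Phi$, so $D$ is finite. Let
$$E=\{x:\ v(x)\ge g^*(x)+\Delta\},\qquad q=\nu(E).$$
We bound $q$ by building a contested sequence from points of $E$. Assume $q>0$.

**The table.** Draw $M=2(D+1)$ independent points $x_1,\dots,x_M$ from $\nu$ conditioned on $E$. Let $a_j$ be the index with $x_j\in X_{a_j}$. Set $B_{a_jj}=g^*(x_j)$, and set $B_{aj}=g_a(x_j)$ for $a\ne a_j$. Then $a_j$ is a leader of column $j$.

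**The models.** Given $\sigma\in\{0,1\}^M$, choose $p_j\in[0,1]$ so that
$$(1-p_j)\,g_{a_j}(x_j)+p_j\,v(x_j)=g^*(x_j)+\Delta\sigma_j.$$
This is possible because $x_j\in E$. Form a random set $J$ by including each $j$ independently with probability $p_j$. Let $S_a=\{x_j:j\in J,\ a_j=a\}$ and define
$$h_a^\sigma=\mathbb E_J[h_{a,S_a}].$$
This is a finite convex combination, so it belongs to $\mathcal H$.

**The errors.** Let $v_{aj}=v(x_j)$ if $j\in J$ and $a=a_j$, and let $v_{aj}=g_a(x_j)$ otherwise. By the choice of $p_j$,
$$\mathbb E_Jv_{aj}=B_{aj}+\Delta\sigma_j\mathbf 1_{\{a=a_j\}}.$$
The errors in Definition 3.1 are therefore $e^\sigma_{aj}=\mathbb E_J[h_{a,S_a}(x_j)-v_{aj}]$.

Define $S_a^{-j}$ like $S_a$, but from $J\setminus\{j\}$. We have $S_a=S_a^{-j}$ unless $j\in J$ and $a=a_j$. In that exceptional case, $|h_{a,S_a}(x_j)-v_{aj}|\le r$. Hence
$$\sum_a\big(h_{a,S_a}(x_j)-v_{aj}\big)^2\le r^2+\sum_a\big(h_{a,S_a^{-j}}(x_j)-g_a(x_j)\big)^2.$$

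For uniform $\sigma$, the triples $(x_i,\sigma_i,\mathbf 1_{\{i\in J\}})$ are independent. So $x_j$ is independent of the sets $S_a^{-j}$. Its density with respect to $\nu$ is at most $1/q$, and $\sum_a|S_a^{-j}|\le M-1$. Jensen's inequality and the hypothesis of the lemma give
$$\mathbb E_{x_1,\dots,x_M}\mathbb E_\sigma\sum_a(e^\sigma_{aj})^2\le r^2+\frac{(M-1)r^2}q\le\frac{Mr^2}q.$$

**Conclusion.** For some draw of the points, the average over $j$ of $\mathbb E_\sigma\sum_a(e^\sigma_{aj})^2$ is at most $Mr^2/q$. This quantity is then at most $2Mr^2/q$ in at least $M/2=D+1$ columns. Keep these columns and average over the other bits, as in Lemma 3.2(a).

No sequence of length $D+1$ is contested by $k$ rows at scale $\Delta$. Hence $2Mr^2/q\ge(\Delta/100)^2$, and so
$$q\le\frac{4\cdot10^4(D+1)r^2}{\Delta^2}\le\Big(\frac{200(\Phi+r)}\Delta\Big)^2.$$
The last bound also holds for $\Delta\le\Phi$, where it exceeds one. Integrating the tail gives
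$$\mathbb E_\nu[v-g^*]\le\int_0^\infty\min\Big\{1,\Big(\frac{200(\Phi+r)}\Delta\Big)^2\Big\}\,d\Delta=400(\Phi+r).\qquad∎$$

### B.2 Analysis of the learner

Fix $\mathcal P$ and write $\Phi=\Phi_{|\mathcal P|}$. If $r>1/4$, the theorem is trivial by Equation (3). Otherwise $N\ge64$, so $\lambda\le1/2$. We also have $\eta\le\lambda=O(r)$ and $T\lambda^2\ge1$. Equation (3) shows that for any random $r'>0$,
$$\mathbb Er'=O(r)\quad\Longrightarrow\quad\mathbb E[\Phi(r')+r']=O(\Phi(r)). \tag{8}$$

Let $a(\rho)\in A$ be the candidate that represents $\rho$ in Step 1. Let $Q=\{a(\rho):\rho\in\mathcal P\}$, and let $x$ denote the test feature.

**Claim B.1.** *$\mathbb E\max_{a\in Q}h_a(x)\ge\mathrm{OPT}(\mathcal P)-O(\Phi(r))$.*

*Proof.* We use the following bound of Blumer et al. [1989]. Suppose a family of sets has at most $\Pi$ traces on any $2T$ points, and let $\varepsilon\ge8/T$. Then the probability that $T$ independent samples miss some member of measure greater than $\varepsilon$ is at most $2\Pi\,2^{-\varepsilon T/2}$.

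Apply this to the sets $\{z:\lfloor Nu_\rho(z)\rfloor\ne\lfloor Nu_{\rho'}(z)\rfloor\}$, for which $\Pi\le\Lambda^2$. Let $\xi$ be the largest measure of such a set over the pairs $(\rho,a(\rho))$ with $\rho\in\mathcal P$. The first $T$ instances miss these sets. Integrating the tail bound gives $\mathbb E\xi=O(\ln(2\Lambda)/T)$.

Let $\nu$ be the feature distribution. By Jensen's inequality, $\|\mu_\rho-\mu_{a(\rho)}\|_{L_2(\nu)}^2\le N^{-2}+\xi$. Hence
$$\|h_\rho-h_{a(\rho)}\|_{L_2(\nu)}\le r':=2\eta+N^{-1}+\sqrt\xi,\qquad\mathbb Er'=O(r).$$

Apply Lemma 5.2 with radius $r'$ and rows indexed by $\mathcal P$. Take $v=\max_{\rho\in\mathcal P}h_\rho$, partition $\mathcal X$ by the maximizer, and set $g_\rho=h_{a(\rho)}$ and $h_{\rho,S}=h_\rho$. Since $\mathbb E_\nu v\ge\mathrm{OPT}(\mathcal P)-\eta$, the claim follows from Equation (8). ∎

For the next three claims, condition on the first $T$ training instances and on the shuffled features. Identify functions on $\mathcal X$ with their restrictions to the pool. Let $\mathbb E_n$ denote expectation given the rounds before $n$.

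The pool's instances are independent and identically distributed, so the shuffle is independent of the shuffled sequence. Given the rounds before $n\le T$, each of $i_n$ and $i_*$ is therefore uniform on $U_n$. The instance at either position has law $\mathcal D$ conditioned on its features. Dropping the superscript $n$, we obtain
$$\mathbb E_nZ_0=\sum_a\langle\pi_a,g_a-\mu_a\rangle_n,\qquad\mathbb E_nZ_c=2\langle w_c,\mu_{a_c}-g_{a_c}\rangle_n-\|w_c\|_n^2. \tag{9}$$
Also, $|Z_0|\le1$ and $|Z_c|\le\min\{1,2|w_c(i_n)|\}$. In particular, all weights stay positive.

**Claim B.2.** *The total weight $W^n=W_0^n+\sum_cW_c^n$ satisfies $\mathbb EW^{T+1}\le e^{T\lambda^2}$.*

*Proof.* There are at most $|A|(2T^2)^k$ claims with $|S|=k$, so $W^1\le1$. Using $\|\mu_a-h_a\|_\infty\le\eta$ and $2\eta\|w_c\|_n-\|w_c\|_n^2\le\eta^2$ in Equation (9) gives
$$\mathbb E_nZ_0\le\eta-\sum_a\langle\pi_a,h_a-g_a\rangle_n,\qquad\mathbb E_nZ_c\le\eta^2+2\langle w_c,h_{a_c}-g_{a_c}\rangle_n.$$
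Equation (6), applied to the models $(h_a)_{a\in A}$, now implies
$$\mathbb E_nW^{n+1}-W^n\le\lambda\eta W_0^n+\beta\eta^2\sum_cW_c^n\le\lambda^2W^n.$$
Iterating over the rounds proves the claim. ∎

**Claim B.3.** *$\frac1T\sum_n\mathbb EZ_0^n\le3\lambda$.*

*Proof.* We have $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$. With Jensen's inequality and Claim B.2, this gives
$$-\ln2+\lambda\sum_n\mathbb EZ_0^n-T\lambda^2\le\mathbb E\ln W_0^{T+1}\le T\lambda^2.$$
Rearrange and use $T\lambda^2\ge1$. ∎

Call a claim $c$ *true* if $h_{a_c}\in K_c$. Under our conditioning, the set of true claims is fixed. Let $\bar g=\frac1T\sum_ng^n\in K^A$.

**Claim B.4.** *There is a random variable $\hat r\ge1/T$, determined by the $T$ rounds, with $\mathbb E\hat r^2=O(r^2)$, such that every true claim $c=(a,S,b)$ satisfies*
$$\mathrm{dist}_{T+1}(\bar g_a,K_c)^2\le\hat r^2|S|.$$

*Proof.* Let $c$ be true. Since $p_c$ is a projection onto a convex set containing $h_a$, we have $\langle w_c,h_a-g_a\rangle_n\ge\|w_c\|_n^2$. Equation (9) gives
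$$\mathbb E_nZ_c\ge\|w_c\|_n^2-2\eta\|w_c\|_n\ge\tfrac12\|w_c\|_n^2-2\eta^2.$$
Moreover, $\mathbb E_nZ_c^2\le4\|w_c\|_n^2$. For $z\ge-1/2$ we have $(1+z)^{-1}\le1-z+2z^2$. Since $\beta=1/32$,
$$\mathbb E_n(1+\beta Z_c)^{-1}\le1-\frac{\|w_c\|_n^2}{128}+\frac{\eta^2}{16}\le\exp\Big(\lambda^2-\frac{\|w_c\|_n^2}{128}\Big).$$

Set $V_c=\sum_n\|w_c^n\|_n^2$ and $M_c=(W_c^1/W_c^{T+1})\,e^{V_c/128}$. Each $w_c^n$ is determined before the observation in round $n$. Iterating the last inequality therefore gives $\mathbb EM_c\le e^{T\lambda^2}$.

By the inequality of arithmetic and geometric means,
$$W_c^1e^{V_c/256}\le\tfrac12\big(W_c^{T+1}+W_c^1M_c\big).$$
Summing over true claims and using Claim B.2, we get $\mathbb E\sum_{c\text{ true}}W_c^1e^{V_c/256}\le e^{T\lambda^2}$. Define
$$Y=\ln\Big(1+\sum_{c\text{ true}}W_c^1e^{V_c/256}\Big)\ge0.$$
Jensen's inequality gives $\mathbb EY\le2T\lambda^2$. For all true claims simultaneously,
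$$V_c\le256\big(Y+\ln(1/W_c^1)\big)\le256\,|S|\big(Y+\ln(8|A|T^2)\big).$$

The average $\bar p_c=\frac1T\sum_np_c^n$ belongs to $K_c$. Also $\|\cdot\|_{T+1}^2\le2\|\cdot\|_n^2$, because $U_{T+1}\subseteq U_n$ and $|U_n|\le2|U_{T+1}|$. By convexity of the squared norm,
$$\|\bar p_c-\bar g_a\|_{T+1}^2\le2V_c/T.$$
The claim follows with $\hat r^2=512\big(Y+\ln(8|A|T^2)\big)/T$. ∎

**Completing the proof.** After round $T$, the position $i_*$ is uniform on $U_{T+1}$. Let $\nu$ be the empirical distribution of the features at these positions. Take $v=\max_{a\in Q}h_a$, and partition the support of $\nu$ by the maximizer.

For every $a\in Q$ and every nonempty set of positions $S$, some claim $c=(a,S,b)$ is true. Every member of $K_c$ is within $1/T\le\hat r$ of $h_a$ on $S$. Claim B.4 thus verifies the hypothesis of Lemma 5.2 for $(\bar g_a)_{a\in Q}$ with radius $\hat r$. Removing all conditioning, and using $|Q|\le|\mathcal P|$ and Equation (8), we get
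$$\mathbb E\max_{a\in Q}\bar g_a(i_*)\ge\mathbb E\max_{a\in Q}h_a(x)-O(\Phi(r)). \tag{10}$$

Given the rounds before $n$, the test position and its instance have the same joint law as $i_n$ and its instance. Since $\pi^n$ is supported on the maximizers of $g^n$, its expected performance on the test instance is $\mathbb E\max_{a\in A}g_a^n(i_*)-\mathbb EZ_0^n$. By Claim B.3 and convexity of the maximum,
$$\mathbb E\,\mathrm{perf}(\hat f)\ge\frac1T\sum_n\mathbb E\max_{a\in A}g_a^n(i_*)-3\lambda\ge\mathbb E\max_{a\in Q}\bar g_a(i_*)-3\lambda.$$
Combining this with Equation (10), Claim B.1 and $\lambda=O(\Phi(r))$ proves Theorem 3.3. ∎

**The learner with singleton claims.** Claims B.1–B.4 hold unchanged if only claims with $|S|=1$ are used. In the last application of Lemma 5.2, give each support point $x'$ of $\nu$ its own cell and its own row $\bar g_a$, where $a\in Q$ maximizes $h_a(x')$. The hypothesis of the lemma then involves only singletons. Equation (10), and hence the theorem, follows with $\Phi_\infty$ in place of $\Phi$.

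## C Proof of Proposition 5.1

An instance is a pair $(x,\zeta)$, where the feature $x$ is uniform on $[0,1]$ and $\zeta$ is an independent fair bit. For $\rho\in\{0,1/\kappa,\dots,(\kappa-1)/\kappa\}$, set $v_\rho=1/2+\rho/4$ and
$$u_\rho(x,\zeta)=\begin{cases}v_\rho&\text{if }\rho\le x\text{ or }\zeta=1,\\0&\text{otherwise.}\end{cases}$$
A more aggressive setting thus pays more, but it fails half the time once it exceeds $x$. We have $\mu_\rho(x)=v_\rho/2$ for $x<\rho$ and $\mu_\rho(x)=v_\rho$ for $x\ge\rho$, so $\mu_\rho\in\mathcal H$.

For a test feature $x$, consider the event that:

1. $x$ has nearest training features $x^-<x<x^+$ on both sides,
2. the bit at $x^-$ equals one, and
3. some setting $\rho'$ lies in $(x,x^+]$.

The first condition fails with probability $2/(N+1)$. If it holds and the third fails, then a training feature lies in $(x,x+1/\kappa)$. This has probability at most $N/\kappa\le1/N$. The bits are independent of the features, so the event has probability at least $\frac12(1-3/N)\ge\frac14$.

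Let $\hat h_\rho\in\mathcal H$ be any least-squares fit. It is at most $v_\rho$ at every training feature, since otherwise truncating it at $v_\rho$ would reduce its error. On our event, monotonicity gives $\hat h_\rho(x)\le\hat h_\rho(x^+)\le v_\rho$ for all $\rho$.

For the setting $\rho'$, every observation from $x^-$ onward equals $v_{\rho'}$. Its fit must equal $v_{\rho'}$ at those features, since otherwise raising it to that value would preserve monotonicity and reduce its error. Hence
$$\hat h_{\rho'}(x)=v_{\rho'}>v_\rho\ge\hat h_\rho(x)\qquad\text{for every }\rho\le x.$$

The standard selector therefore chooses a setting larger than $x$, whose expected performance is at most $3/8$. The setting $\rho=0$ achieves $1/2$. So the expected regret is at least $\frac14\cdot\frac18=\frac1{32}$. ∎
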